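# Predictive Compression without Loss of Convergence Rate: A Sharp Threshold for Affine Distributed Algorithms and Its Application to Economic Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much speed a distributed algorithm loses when its step sizes are kept and each message is replaced by a prediction plus a compressed prediction error. A function $\Delta$ is attached to every algorithm whose linearization has convergence factor $\rho\in(0,1)$. A link coder is designed that learns its predictor without a model of the network or the compressor. If the compression rate $\varphi$ and the coder's target $r$ satisfy $\varphi\Delta(r)<1$, then a suitably sized coder yields a factor of at most $\max\{r,\rho\}$. This holds for affine algorithms and, when $r>\rho^2$, for convergent executions of smooth ones. Conversely, if an affine algorithm has $\varphi\Delta(r)>1$ with $r>\rho$, then no predictor based on the past of the same signal, linear or not, guarantees a factor below $r$ uniformly in the message dimension. Since $\Delta(\rho)$ is finite, a whole interval of compression rates costs no speed at all. For nondegenerate economic dispatch with capacity limits over directed networks, convergence is global and retains the uncompressed factor whenever the consensus gain is below $(1-\varphi)/(1+\varphi)$ and the price gain is small enough.**

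***Index Terms*—Economic dispatch, distributed optimization, compressed communication, predictive coding, convergence factor.**

## I. Introduction

A microgrid must repeatedly divide its demand among many distributed energy resources (DERs) at the least total cost. Consensus-based algorithms do this without a dispatching center: neighboring agents exchange estimates of the incremental cost and of the power mismatch [2]–[4]. Every iteration uses the communication network, so both the number of iterations and the size of each message matter.

The standard way to shorten the messages is *innovation compression*, in which an agent compresses the difference between its current signal and the last decoded value. It gives linear convergence over undirected [5], [6] and directed networks [7], [8]. Chen, Wang, Peng, and Liu [1] applied it to economic dispatch (ED). Their error curves are parallel across compressors, and they conclude that the compressor does not affect the convergence rate. Their theorem, however, gives only an upper bound on that rate. Section IV shows that innovation compression can strictly slow the dominant mode.

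Whether the uncompressed rate can be retained has been studied for general algorithms in [9], [10]. The closest result is that of Michelusi, Scutari, and Lee [10]. From an algorithm with factor $\rho$, they obtain a quantized algorithm with any factor $\sigma>\rho$, but their bound on the bits per iteration diverges as $\sigma\downarrow\rho$. Exact retention is known for gradient methods with a single worker [11], where the worker can reconstruct the unquantized trajectory. Tight rates are known for particular error-feedback methods [12]. Prediction has also been used to save bits in consensus [13] and in learning [14]. These works do not identify the best factor that a given network algorithm can retain at a given compression rate.

Two questions therefore remain. *1) Can a fixed compression rate leave the convergence factor of a network algorithm unchanged? 2) What is the best factor that any predictor can guarantee, and can agents reach it without a model of the network?*

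The contributions are as follows.

1) A self-tuning coder is proposed that competes with every linear predictor of a given order chosen in hindsight. It calls the compressor once per round and adds a thin stream of coefficient updates. For affine algorithms, and for convergent executions of smooth ones, it retains the factor $\rho$ whenever $\varphi\Delta(\rho)<1$ (Theorem 1). For scalar signals, a bounded average number of bits per round suffices (Corollary 1).
2) A matching converse is proved for affine algorithms (Theorem 2). It covers arbitrary nonlinear predictors that know the model and observe the past of their own signal. The optimal dimension-free factor is thereby determined for every compression rate (Corollary 2).
3) For nondegenerate ED with capacity limits and a small price gain, global convergence at the uncompressed factor is established (Theorem 3). The admissible consensus gain and the order of the coder do not depend on the network.

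Several ingredients are classical. Transmitting fitted predictor coefficients goes back to speech coding [15]. The update rule adapts the rarely switching device of [16] and the be-the-leader argument of [17]. Treating a quantizer as a sector uncertainty follows [18], and the separation step in the converse is in the spirit of [19], [20]. The finiteness of $\Delta$ rests on Szegő's outer-function construction [21].

*Notation:* $\|\cdot\|$ is the Euclidean (Frobenius) norm for signals and the spectral norm for operators, and $\|\theta\|_V^2=\theta^TV\theta$. The convergence factor of a sequence $x_k$ is $\limsup_k\|x_k\|^{1/k}$. Set $\|x\|_{\sigma,k}^2=\sum_{t=0}^k\sigma^{-2t}\|x_t\|^2$. The symbol $z^{-1}$ denotes the unit delay. A proper rational matrix $T$ is *$r$-stable* if it has no pole in $|z|\ge r$. In that case $\|T\|_{[r]}=\max_{|z|=r}\|T(z)\|$, and $\|Tx\|_{\sigma,k}\le\|T\|_{[r]}\|x\|_{\sigma,k}$ for all $\sigma\ge r$.

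## II. Problem Formulation and Preliminaries

### A. Graph Theory

There are $N$ agents. Incremental costs travel over a digraph with a row-stochastic weight matrix $W^a$. Mismatches travel over a digraph with a column-stochastic weight matrix $W^b$. Put $L_a=I-W^a$ and $L_b=I-W^b$.

*Assumption 1:* The eigenvalue $1$ of $W^a$ and of $W^b$ is simple. The probability vectors defined by $u^TW^a=u^T$ and $W^bv=v$ satisfy $u^Tv>0$.

This is the algebraic form of the common-root condition in [1], [3].

### B. Optimization Problem

With $a_i>0$, the ED problem is

$$\min\sum_{i=1}^N(a_ip_i^2+b_ip_i+c_i)\quad\text{s.t.}\quad\sum_ip_i=\sum_ip_i^d,\quad p_i^{\min}\le p_i\le p_i^{\max}.\tag{1}$$

Let $\gamma_i=1/(2a_i)$. The response of DER $i$ to an incremental cost $\lambda$ is

$$p_i(\lambda)=\min\{\max\{\gamma_i(\lambda-b_i),p_i^{\min}\},p_i^{\max}\}.\tag{2}$$

*Assumption 2 (nondegeneracy):* There is $\lambda^\star$ with $\sum_ip_i(\lambda^\star)=\sum_ip_i^d$ that is not a breakpoint of any $p_i(\cdot)$. The set $\mathcal F=\{i:p_i^{\min}<p_i(\lambda^\star)<p_i^{\max}\}$ is nonempty.

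The solution of (1) is then $p_i^\star=p_i(\lambda^\star)$. The dispatch iteration of [1], [2] can be written as

$$\begin{aligned}\lambda_{k+1}&=\lambda_k-\alpha L_a\hat\lambda_k+\epsilon y_k,\\ y_{k+1}&=y_k-\alpha L_b\hat y_k-(p_{k+1}-p_k),\end{aligned}\tag{3}$$

where $p_{i,k}=p_i(\lambda_{i,k})$ and $y_0=p^d-p_0$. Here $\alpha\in(0,1)$ is the consensus gain, $\epsilon>0$ is the price gain, and hats denote decoded values.

### C. Compression Mechanism

A compressor may change with the signal and the round. It is only required to satisfy

$$\|\mathcal C_k(x)-x\|\le\varphi\|x\|+\kappa r^k,\tag{4}$$

where $\varphi\in[0,1)$ is the compression rate, $\kappa\ge0$, and $r\in(0,1)$. The case $\kappa=0$ is the class in [1]. The absolute term, as in [10], allows finite-bit quantizers.

A signal $s_k\in\mathbb R^n$ is transmitted by *predictive compression* if

$$x_k=s_k-\pi_k,\qquad\hat s_k=\pi_k+\mathcal C_k(x_k),\qquad e_k=\hat s_k-s_k.\tag{5}$$

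The prediction $\pi_k$ is a measurable function of $k$, of $\hat s_0,\dots,\hat s_{k-1}$, and of any side bits supplied by the sender. In a directed network, these are the data that a sender is sure to share with all its receivers. Innovation compression is the choice $\pi_k=\hat s_{k-1}$. The relaxation parameter $\beta$ of [1] can be absorbed into $\mathcal C_k$.

### D. Objective

Consider any distributed algorithm that transmits $q$ signals. Let $\xi_k$ be the deviation of its state from equilibrium, restricted to the subspace fixed by its conservation laws. Write

$$\xi_{k+1}=A\xi_k+Be_k+w_k,\qquad s_k=s^\star+C\xi_k.\tag{6}$$

Here $\xi_k\in\mathbb R^{\nu\times n}$, and the rows $s_{j,k}$ of $s_k\in\mathbb R^{q\times n}$ are the signals. The spectral radius $\rho\in(0,1)$ of $A$ is the uncompressed factor, and $w_k$ is the linearization remainder. The algorithm is *affine* if (6) holds with $w_k=0$ for all $k$. Scalar signals have $n=1$. The case $n>1$ describes $n$ parallel instances whose messages are compressed jointly.

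The objective is to find the best convergence factor obtainable from (5) when $A$, $B$, $C$, and $\varphi$ are fixed and the limit $s^\star$ is unknown.

## III. Distributed Algorithm Design and Analysis

### A. Self-Tuning Predictive Coder

Each signal has its own coder, with order $m$, slack $\eta>0$, and target $r$. Set $\hat s_t=0$ for $t<0$. For $\theta\in\mathbb R^m$, define

$$\begin{aligned}\Psi_k&=[\hat s_{k-1}-\hat s_{k-2},\ \dots,\ \hat s_{k-m}-\hat s_{k-m-1}]\in\mathbb R^{n\times m},\\ d_k(\theta)&=s_k-\hat s_{k-1}-\Psi_k\theta,\\ J_k(\theta)&=\|\theta\|^2+\|d(\theta)\|_{r,k}^2,\qquad V_k=I+\sum_{t=0}^kr^{-2t}\Psi_t^T\Psi_t.\end{aligned}\tag{7}$$

Let $\theta_k$ minimize $J_k$, with minimum $J_k^\star$. Then $J_k(\theta)=J_k^\star+\|\theta-\theta_k\|_{V_k}^2$. The sender can compute $\theta_k$ recursively, and both ends can compute $V_k$.

**Algorithm 1: Self-Tuning Predictive Coder**

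► **Initialization**:
1. Set the shared coefficients to $\hat\theta=0$ and the last refresh time to $\tau=-1$. Put $V_{-1}=I$, $\theta_{-1}=0$, and $J_{-1}^\star=0$.

► **Loop** ($k=0,1,\dots$):
1. If $V_k\preceq(1+\eta)^2V_\tau$ in the semidefinite order, go to step 3.
2. Otherwise *refresh*. The sender rounds $V_k^{1/2}(\theta_k-\hat\theta)$ to a nearest integer vector $\iota$ and transmits it with a self-delimiting code. Both ends set $\hat\theta\leftarrow\hat\theta+V_k^{-1/2}\iota$ and $\tau\leftarrow k$.
3. Both ends form $\pi_k=\hat s_{k-1}+\Psi_k\hat\theta$. The sender transmits $\mathcal C_k(s_k-\pi_k)$.

► **Output**:
1. The value $\hat s_k$ in (5), which is passed to the distributed algorithm.

*Remark 1:* The coder uses neither the network model nor $\varphi$. Both ends know the refresh times, so no flags are needed. A receiver stores $O(m^2+mn)$ numbers per incoming signal. Unlike in [1], its memory thus grows with its in-degree.

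### B. Supporting Lemmas

Let $\ell_k$ be the number of side bits sent in step 2 up to round $k$. Put $Z_k=\log\det V_k$ and $\varpi_{\sigma,k}^2=\sum_{t=0}^k(r/\sigma)^{2t}$. The first lemma holds for arbitrary signals, so it remains valid in closed loop.

*Lemma 1:* For every $\theta\in\mathbb R^m$, $\sigma\ge r$, and $k\ge0$,

$$\|x\|_{\sigma,k}\le(1+\eta)\Big(\|d(\theta)\|_{\sigma,k}+\|\theta\|+\tfrac{\sqrt m}{2}\varpi_{\sigma,k}\Big).\tag{8}$$

Moreover, $\ell_k\le cZ_k\log(2+J_k^\star/Z_k)$, where $c$ depends only on $m$ and $\eta$. If $Z_k=0$, then $\ell_k=0$.

Next, define the transfer matrix from compression errors to decoded signals,

$$S(z)=I+C(zI-A)^{-1}B.$$

A *predictor bank of order $m$* is a diagonal matrix $P$ with entries

$$P_j(z)=(1-z^{-1})\Big(1-\sum_{l=1}^m\theta_l^jz^{-l}\Big),\qquad\theta^j\in\mathbb R^m.$$

It is *$r$-admissible* if $P(z)C(zI-A)^{-1}$ is $r$-stable. This is automatic when $r>\rho$. Define

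$$\Delta(r)=\inf_{P,D}\big\|D(PS-I)D^{-1}\big\|_{[r]},\tag{9}$$

where $P$ ranges over $r$-admissible banks of all orders and $D$ over positive diagonal matrices.

*Lemma 2:* The function $r\Delta(r)$ is nonincreasing on $(0,1)$. If $z_1,\dots,z_\nu$ are the eigenvalues of $A$, then

$$\frac1r\le\Delta(r)\le1+\frac1r\prod_{|z_i|>r}\frac{|z_i|}{r}\cdot\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\|S(re^{\mathrm i\omega})\|\,d\omega\Big)<\infty.\tag{10}$$

The peak of $\|S\|$ may diverge as $r\downarrow\rho$, but its logarithmic mean stays bounded. This is why the exact factor can be retained.

*Lemma 3:* Under Assumption 1, let $L\in\{L_a,L_b\}$ and $H(z)=(z-1)\alpha L\big((z-1)I+\alpha L\big)^{-1}$. For every $h>2\alpha/(1-\alpha)$, there is a positive diagonal $D$ with $\|DHD^{-1}\|_{[1]}<h$.

*Proof of Lemmas 1–3:* See Appendix A. ∎

### C. Convergence Analysis

If $\varphi\Delta(r)<1$, then for all large $m$ and small $\eta$ there are an $r$-admissible bank $P$ of order $m$, a scaling $D$, and a number $g$ such that

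$$\big\|D(PS-I)D^{-1}\big\|_{[r]}\le g,\qquad\varphi(1+\eta)g<1.\tag{11}$$

The agents need not know $P$ or $D$.

*Theorem 1:* Suppose that (11) holds and that every signal uses Algorithm 1 with compressors satisfying (4). Consider an execution for which (6) holds for all large $k$, and assume one of the following:

- (a) $w_k=0$ for all large $k$;
- (b) $\rho^2<r$, $\xi_k\to0$, $e_k\to0$, and $\|w_k\|=O(\|\xi_k\|^2+\|e_k\|^2)$.

Then, for some $\xi'$,

$$\|x\|_{r,k}+\|e\|_{r,k}=O(\sqrt k),\qquad\xi_k=A^k\xi'+O(k^\nu r^k).\tag{12}$$

In particular, the convergence factor is at most $\max\{r,\rho\}$.

If $r\ge\rho$, then $\ell_k=O(\log^2k)$. If $r<\rho$, then

$$\limsup_k\ell_k/k\le c\,\delta\log(2+1/\delta),\qquad\delta=\log(\rho/r),\tag{13}$$

where $c$ depends only on $q,m,\eta,\kappa,\varphi,g$, and $D$. For an affine algorithm with $\|\xi_0\|^2+\|s^\star\|^2\le1$, the norm of $\xi'$ and the bounds on the errors and on $\ell_k$ are uniform in $n$ and in the compressors.

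*Proof:* See Appendix B. ∎

Hence no speed is lost when $\varphi\Delta(\rho)<1$. By continuity, the same $P$ and $D$ work for every $r$ slightly below $\rho$. The factor $\rho$ therefore need not be known exactly, and the side rate (13) vanishes as $r\uparrow\rho$.

*Corollary 1:* In Theorem 1, let $n=1$, $\varphi>0$, and $r\le\rho$. There are quantizers satisfying (4) with which the factor is at most $\rho$ and each signal uses $O(k)$ bits in the first $k$ rounds.

*Proof:* Let $Q$ be the logarithmic quantizer of relative error $\varphi$, modified to output zero on $(-1,1)$. Then $\mathcal C_k(x)=r^kQ(x/r^k)$ satisfies (4) with $\kappa=1$. Its sign and level index take $O(1+\log(1+r^{-k}|x_k|))$ bits. These costs sum to $O(k)$ by (12), and $\ell_k=O(k)$. ∎

The next theorem shows that $\Delta$ limits all predictors, including nonlinear ones.

*Theorem 2:* Let the algorithm be affine, $r\in(\rho,1)$, and $\varphi\Delta(r)>1$. There are $c_1,c_2>0$ with the following property. Fix a horizon $k$ and any predictors of the form (5). They may depend on $A,B,C,\varphi$, and on side information that takes at most $2^\ell$ values per signal over the horizon. If $n\ge c_1(\ell+\log(k+2))$, then there are data with $\|\xi_0\|^2+\|s^\star\|^2\le1$, and compressors satisfying (4) with $\kappa=0$, such that

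$$\|e_t\|\ge c_2r^t,\qquad0\le t\le k.$$

*Proof:* See Appendix C. ∎

Call $\sigma\in(0,1)$ *attainable* if predictors can be chosen for each $n$ so that $\|\xi_k\|+\|e_k\|\le K\sigma^k$ for all data of norm at most one and all compressors with $\kappa=0$. Here $K$, and a bound on the side bits used by round $k$, must be independent of $n$.

*Corollary 2:* For an affine algorithm, the infimum of the attainable factors is

$$\rho_\varphi=\inf\{r\in(\rho,1):\varphi\Delta(r)<1\},\tag{14}$$

with the convention $\inf\emptyset=1$. In particular, $\rho_\varphi=\rho$ if and only if $\varphi\lim_{r\downarrow\rho}\Delta(r)\le1$.

*Proof:* Theorem 1 attains every $\sigma\in(\rho_\varphi,1)$. The identity compressor excludes $\sigma<\rho$. By Lemma 2, $\Delta$ is strictly decreasing, so $\varphi\Delta(r)>1$ on $(\rho,\rho_\varphi)$. Theorem 2 then excludes every $\sigma\in[\rho,\rho_\varphi)$. ∎

For ED, convergence need not be assumed, although the capacity limits make (3) nonlinear.

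*Theorem 3:* Let Assumptions 1 and 2 hold, and let

$$0<\alpha<\frac{1-\varphi}{1+\varphi}.\tag{15}$$

There are $m$ and $\eta$, depending only on $\alpha$ and $\varphi$, with the following property. For each $\bar c>\sum_i\gamma_i$ there is $\epsilon_0>0$, depending only on $\alpha,\varphi,\bar c,W^a,W^b$, and the $a_i$, such that for $0<\epsilon\le\epsilon_0$:

1) The linearized uncompressed iteration has a simple dominant eigenvalue
$$\rho=1-\epsilon\,u^Tv\sum_{i\in\mathcal F}\gamma_i+O(\epsilon^2).$$
Denote its mode, in the coordinates $(\lambda,y)$, by $\psi$.
2) Run (3) with Algorithm 1 and $r=1-\bar c\epsilon$. Then $r<\rho$. For every $\lambda_0$ and all compressors satisfying (4), there is $\varsigma\in\mathbb R$ such that
$$(\lambda_k-\lambda^\star\mathbf 1,\ y_k)=\varsigma\rho^k\psi+O(k^{2N}r^k).\tag{16}$$
3) Each signal uses one compressor call per round and, in the long run, $O(\epsilon\log(1/\epsilon))$ side bits per round.

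*Proof:* See Appendix D. ∎

*Remark 2:* In (16), the compressor affects the leading term only through $\varsigma$. The factor is exactly $\rho$ unless $\varsigma=0$, in which case it is smaller. Condition (15) involves no network quantity, unlike the bound on $\alpha$ in [1]. For example, the gain $\alpha=0.3$ simulated there admits every $\varphi<7/13$ when $\epsilon$ is small enough. The proof also avoids the strong monotonicity inequality [1, (22)], which fails on price intervals where all DERs are saturated.

## IV. Analytical Examples

### A. Case Study 1: Innovation Compression Changes the Factor

Take $N=2$ and $W^a=W^b=\frac12\mathbf 1\mathbf 1^T$. Let both DERs be unsaturated, with slopes $\gamma\pm\gamma'$ and $\gamma'\ne0$. Use $\pi_k=\hat s_{k-1}$ and $\mathcal C(x)=(1-\varphi)x$, so that the decoder is the filter $f(z)=(1-\varphi)z/(z-\varphi)$.

Put $\zeta=z-1$ and eliminate $y$ from (3). For small $\epsilon$, a number $z\in[\rho,1)$ is a closed-loop mode if and only if

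$$\zeta+\epsilon\gamma-\frac{\epsilon^2\gamma'^2\zeta}{(\zeta+\alpha f(z))^2+\epsilon\gamma\zeta}=0.$$

Without compression, $f=1$ and $z=\rho$ is a root. For $\varphi>0$ we have $f(\rho)>1$, so the left side is negative at $z=\rho$. It is positive at $z=1$. Thus every $\varphi>0$ can produce a mode in $(\rho,1)$. The shift is small when $\epsilon$ is small, which is consistent with the plots in [1].

### B. Case Study 2: Symmetric Iterations

Let $\xi_{k+1}=A(\xi_k+e_k)$ and $C=I$, with $A$ symmetric. This covers gradient descent on a quadratic whose coordinates belong to different agents. Here $S=z(zI-A)^{-1}$, so $\|S(\rho e^{\mathrm i\omega})\|\le1/|\sin\omega|$. By (10), $\Delta(\rho)\le1+2/\rho$. The exact factor is therefore retained whenever

$$\varphi<\rho/(2+\rho).\tag{17}$$

This bound is independent of the network size, and it tends to $1/3$ as the conditioning worsens.

### C. Case Study 3: A Lightly Damped Iteration

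Keep the preceding form, but let $A$ be $\rho$ times a rotation of the plane by $\pi/2$. The bank $P=(1-z^{-1})(1+\rho^2z^{-2})I$ gives $PS=(1-z^{-1})(I+Az^{-1})$. Hence $\Delta(\rho)\le1+2/\rho$, and (17) again suffices.

Under innovation compression, the map from $e$ to $x$ is $(1-z^{-1})S-I$. At $z=\mathrm i$, it has the eigenvalue $\mu=(\rho+\mathrm i)/(1-\rho)$. For $n=2$, identify $\mathbb R^2$ with $\mathbb C$. The compressor $x\mapsto(1+1/\mu)x$ has rate below $1-\rho$ and sustains an undamped oscillation. Thus, as $\rho\to1$, the rate tolerated by innovation compression tends to zero, while Algorithm 1 retains the exact factor up to $\varphi\approx1/3$.

## V. Conclusion

For affine distributed algorithms, (14) gives the optimal dimension-free convergence factor under predictive compression. A self-tuning coder approaches it, and it retains the uncompressed factor when $\varphi\Delta(\rho)<1$. For nondegenerate ED with a small price gain, this guarantee is global under the network-free condition (15). Open questions include the exact threshold for scalar messages, degenerate dispatch problems, and decoders whose memory is independent of the in-degree.

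## Appendix A: Proofs of the Supporting Lemmas

### A. Proof of Lemma 1

Let $\tau(t)$ be the last refresh time not exceeding $t$, and put $x_t^\circ=d_t(\theta_{\tau(t)})$. At a refresh time $\tau\ge0$,

$$r^{-2\tau}\|x_\tau^\circ\|^2=J_\tau(\theta_\tau)-J_{\tau-1}(\theta_\tau)\le J_\tau^\star-J_{\tau-1}^\star.$$

Now let $\tau=\tau(l)<l$, and define $R(\theta)=\sum_{\tau<t\le l}r^{-2t}\|d_t(\theta)\|^2$. Then

$$J_l^\star-J_\tau^\star=\|\theta_l-\theta_\tau\|_{V_\tau}^2+R(\theta_l).$$

Since $V_l-V_\tau\preceq((1+\eta)^2-1)V_\tau$, the triangle and Cauchy–Schwarz inequalities give

$$\sqrt{R(\theta_\tau)}\le\sqrt{R(\theta_l)}+\sqrt{(1+\eta)^2-1}\,\|\theta_l-\theta_\tau\|_{V_\tau}\le(1+\eta)\sqrt{J_l^\star-J_\tau^\star}.$$

Summing over the refreshes and the intervals between them yields, for all $l$ and $\theta$,

$$\|x^\circ\|_{r,l}^2\le(1+\eta)^2J_l^\star\le(1+\eta)^2\big(\|\theta\|^2+\|d(\theta)\|_{r,l}^2\big).$$

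Average these inequalities with weights $(r/\sigma)^{2l}-(r/\sigma)^{2l+2}$ for $l<k$ and $(r/\sigma)^{2k}$ for $l=k$. This gives

$$\|x^\circ\|_{\sigma,k}^2\le(1+\eta)^2\big(\|\theta\|^2+\|d(\theta)\|_{\sigma,k}^2\big).$$

Rounding ensures $\|\hat\theta-\theta_\tau\|_{V_\tau}\le\sqrt m/2$. Hence

$$r^{-t}\|x_t-x_t^\circ\|\le\|\hat\theta-\theta_{\tau(t)}\|_{V_t}\le(1+\eta)\sqrt m/2,$$

and (8) follows.

For the bit count, let $\tau<t$ be consecutive refresh times, and let $\Lambda$ be the largest eigenvalue of $V_\tau^{-1}V_t$. Then $(1+\eta)^2<\Lambda\le\det V_t/\det V_\tau$. Also $\|\theta_t-\theta_\tau\|_{V_\tau}^2\le J_t^\star-J_\tau^\star$, so

$$\|\iota\|\le\tfrac{\sqrt m}2+\sqrt\Lambda\Big(\tfrac{\sqrt m}2+\sqrt{J_t^\star-J_\tau^\star}\Big).$$

An integer $i$ has a self-delimiting code of $O(1+\log(1+|i|))$ bits. This refresh therefore costs $O(\log\Lambda+\log(1+J_t^\star-J_\tau^\star))$ bits. The terms $\log\Lambda$ sum to at most $Z_k$, and there are at most $Z_k/(2\log(1+\eta))$ refreshes. Jensen's inequality, applied to the remaining terms, gives the bound on $\ell_k$. ∎

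### B. Proof of Lemma 2

For an $r$-admissible $P$, the matrix $T=D(PS-I)D^{-1}$ satisfies $T(\infty)=0$ and $T(1)=-I$. The maximum principle for $zT(z)$ gives the monotonicity and the lower bound.

Let $f(\omega)>0$ be continuous, even, and $2\pi$-periodic. Approximate $\log f$ within $\delta$ by a finite sum $f_0+\sum_{l\ge1}f_l\cos l\omega$. The function $\tilde Q(z)=\exp(-\sum_{l\ge1}f_l(r/z)^l)$ satisfies $\tilde Q(\infty)=1$ and $|\tilde Q(re^{\mathrm i\omega})|f(\omega)\le e^{f_0+\delta}$. Truncating its series gives a real polynomial $Q$ in $z^{-1}$ with $Q(\infty)=1$. In this way $\max|Q|f$ can be made to exceed the geometric mean of $f$ by arbitrarily little.

Put $\chi(z)=(1-z^{-1})\prod_{|z_i|\ge r}(1-z_i/z)$. Apply the preceding construction to $f=\|\chi S\|+\delta$. The bank $P=Q\chi I$ is $r$-admissible, and $\|PS-I\|\le1+|Q|f$ on $|z|=r$. By Jensen's formula, the geometric mean of $|\chi|$ is $r^{-1}\prod_{|z_i|>r}|z_i|/r$. Letting $\delta\downarrow0$ proves (10). The integral is finite because a rational matrix produces only logarithmic singularities. ∎

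### C. Proof of Lemma 3

Write $L=I-W$. Apart from the simple eigenvalue $1$, the spectrum of $I-\alpha L$ lies in the open unit disk. Hence $H$ is $1$-stable.

Suppose first that $\|W\|\le1$. For $|z|=1$, $z\ne1$, and a vector $e$, put $\upsilon=(z-1)((z-1)I+\alpha L)^{-1}e$ and $f=\alpha L\upsilon=He$. Then $e=\upsilon+f/(z-1)$. From $\|\upsilon-L\upsilon\|\le\|\upsilon\|$ we obtain $\mathrm{Re}\langle f,\upsilon\rangle\ge\|f\|^2/(2\alpha)$. Since $\mathrm{Re}\,(z-1)^{-1}=-1/2$,

$$\|e\|\|f\|\ge\Big(\frac1{2\alpha}-\frac12\Big)\|f\|^2.$$

Thus $\|H\|_{[1]}\le2\alpha/(1-\alpha)$.

In general, order the agents so that $W$ is block triangular, with diagonal blocks that are irreducible or of size one. An irreducible block has positive left and right Perron vectors $l$ and $l'$. After scaling by $\mathrm{diag}(\sqrt{l_i/l_i'})$, its norm equals its spectral radius, which is at most one. The preceding bound therefore holds for every diagonal block of $H$. Rescaling the blocks relative to each other makes the off-diagonal blocks of $H$ arbitrarily small. ∎

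## Appendix B: Proof of Theorem 1

Below, $c$ depends only on the quantities listed after (13). The constant $K$ may also depend on the model and on $P$, and $K'$ on the execution. None depends on $k$.

*1) Small-gain estimate:* Let $d$ have rows $d_j(\theta^j)$, where the $\theta^j$ are the coefficients of $P$. Define $w_k$ by (6) for all $k$. By (7),

$$d=P\hat s-e=(PS-I)e+PC(zI-A)^{-1}w+f.$$

The sequence $f$ collects the responses to $\xi_0$, to $s^\star$, and to the finitely many rounds in which the output equation in (6) fails. Admissibility and $P(1)=0$ give $\sup_k\|f\|_{r,k}<\infty$. For $\sigma\ge r$, relations (11), (8), and (4) now yield

$$\begin{aligned}\|Dd\|_{\sigma,k}&\le g\|De\|_{\sigma,k}+K\|w\|_{\sigma,k}+K',\\ \|Dx\|_{\sigma,k}&\le(1+\eta)\|Dd\|_{\sigma,k}+c\varpi_{\sigma,k}+K,\\ \|De\|_{\sigma,k}&\le\varphi\|Dx\|_{\sigma,k}+c\varpi_{\sigma,k}.\end{aligned}$$

Since $\varphi(1+\eta)g<1$,

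$$\|d\|_{\sigma,k}+\|x\|_{\sigma,k}+\|e\|_{\sigma,k}\le c\varpi_{\sigma,k}+K\|w\|_{\sigma,k}+K'.\tag{18}$$

*2) The remainder:* We claim that $\sup_k\|w\|_{r,k}<\infty$. This is immediate in case (a).

In case (b), fix $\sigma$ with $\max\{r,\rho\}<\sigma<\sqrt r$. Then $\varpi_{\sigma,k}$ is bounded, and (6) gives $\|\xi\|_{\sigma,k}\le K(\|e\|_{\sigma,k}+\|w\|_{\sigma,k})+K'$. For every $\delta'>0$, convergence of the execution gives

$$\|w\|_{\sigma,k}\le\delta'(\|\xi\|_{\sigma,k}+\|e\|_{\sigma,k})+K'_{\delta'}.$$

For small $\delta'$, these bounds and (18) show that $\|\xi\|_{\sigma,k}$ and $\|e\|_{\sigma,k}$ are bounded. Hence $w_k=O(\sigma^{2k})$, which proves the claim.

Taking $\sigma=r$ in (18) now gives

$$\|d\|_{r,k}+\|x\|_{r,k}+\|e\|_{r,k}\le c\sqrt{k+1}+K'.\tag{19}$$

*3) The trajectory:* Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than $r$. Let $A_+$ be the restriction of $A$ to its range. By (19), the series

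$$\xi'=\Pi\xi_0+\sum_{t\ge0}A_+^{-t-1}\Pi(Be_t+w_t)$$

converges, and its tail gives $\Pi\xi_k-A^k\xi'=O(\sqrt k\,r^k)$. Furthermore, $\|A^t(I-\Pi)\|\le K(1+t)^{\nu-1}r^t$. Together with (19) and Cauchy–Schwarz, this gives $(I-\Pi)\xi_k=O(k^\nu r^k)$. This proves (12).

*4) The side bits:* By (12), $\|\Psi_k\|=O(k^\nu\max\{r,\rho\}^k)$. Therefore

$$Z_k\le m\log\operatorname{tr}V_k\le2mk\max\{0,\log(\rho/r)\}+O(\log k).$$

By (19), $J_k^\star\le J_k(\theta^j)\le ck+O(\sqrt k)$. The function $Z\log(2+J/Z)$ is increasing in both arguments, so Lemma 1 gives both bounds on $\ell_k$.

For an affine algorithm, $K'$ depends on the execution only through $\|\xi_0\|$ and $\|s^\star\|$. No estimate involves $n$, which proves the uniformity. ∎

## Appendix C: Proof of Theorem 2

The proof constructs a Gaussian error sequence that, with high probability, satisfies (4) against any given predictor. Fix $\varphi_1<\varphi_2<\varphi$ with $\varphi_1\Delta(r)>1$.

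*1) A spectrum that defeats all linear predictors:* Let $\mathcal K$ be the set of positive semidefinite $q\times q$ matrix measures on $|z|=r$ with total trace one. It is convex and weak-* compact. Let $\mathcal P$ be the set of real polynomials $p$ in $z^{-1}$ with $p(\infty)=1$ and $p(1)=0$. These are exactly the possible entries of a predictor bank. For $p\in\mathcal P$, let $T_{j,p}$ be row $j$ of $pS-I$, and define

$$G_{j,p}(\Phi)=\varphi_1^2\int T_{j,p}\,d\Phi\,T_{j,p}^*-\int d\Phi_{jj}.$$

This is continuous and linear in $\Phi$, and convex in $p$. We claim that some $\Phi\in\mathcal K$ satisfies $G_{j,p}(\Phi)\ge0$ for all $j$ and $p$.

Suppose not. By compactness, finitely many of these constraints are already infeasible. By separation, a nonnegative combination of the corresponding functionals is bounded above by a negative constant on $\mathcal K$. For each $j$, replace the polynomials in this combination by their weighted average $p_j$. Convexity gives

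$$\max_{\Phi\in\mathcal K}\sum_j\mu_jG_{j,p_j}(\Phi)<0$$

with $\mu_j\ge0$. If $\mu_j=0$, take $p_j=1-z^{-1}$ and increase $\mu_j$ slightly. The inequality persists.

Put $P=\mathrm{diag}(p_j)$ and $D=\mathrm{diag}(\sqrt{\mu_j})$. Testing the inequality on rank-one point masses gives $\varphi_1\|D(PS-I)D^{-1}\|_{[r]}\le1$. This contradicts $\varphi_1\Delta(r)>1$ and proves the claim.

All coefficients are real, so averaging $\Phi$ with its conjugate reflection changes no $G_{j,p}$. We may therefore regard $\Phi$, as a measure in $\arg z$, as the spectral measure of a real, centered, stationary Gaussian process $X_t\in\mathbb R^q$. Put $\beta_j=\mathbb EX_{j,t}^2$, so that $\sum_j\beta_j=1$.

*2) One random instance:* Set $e_t=r^tX_t$ and $\xi_t=\sum_{l<t}A^{t-l-1}Be_l$. The series converges because $r>\rho$. Let $s^\star\sim\mathcal N(0,\Omega I)$ be independent of $X$. Define $s_t$ by (6), and put $\hat s_t=s_t+e_t$. We claim that, for large $\Omega$,

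$$\operatorname{Var}(s_{j,t}\mid\hat s_{j,0},\dots,\hat s_{j,t-1})\ge r^{2t}\beta_j/\varphi_2^2\quad\text{for all }j\text{ and }t\ge0.\tag{20}$$

For $t=0$, the variance is at least $\Omega$. For $t\ge1$, the conditional mean is linear. Its error is thus $(Q\hat s_j)_t-e_{j,t}$, where $Q$ is a polynomial in $z^{-1}$ of degree at most $t$ with $Q(\infty)=1$. Define

$$Y_Q=r^{-t}\big[(Q(\hat s_j-s_j^\star))_t-e_{j,t}\big],\qquad a=r^{-t}Q(1).$$

The conditional variance in (20) equals $r^{2t}(\operatorname{Var}Y_Q+\Omega a^2)$.

The polynomial $p=Q-Q(1)z^{-t}$ lies in $\mathcal P$, and $Y_p=Y_Q-a(\hat s_{j,0}-s_j^\star)$. Step 1 gives $\operatorname{Var}Y_p\ge\beta_j/\varphi_1^2$. Let $K=\max_j\operatorname{Var}(\hat s_{j,0}-s_j^\star)$, which does not depend on $\Omega$. By Cauchy–Schwarz,

$$\beta_j/\varphi_1^2\le\operatorname{Var}Y_p\le(1+K/\Omega)(\operatorname{Var}Y_Q+\Omega a^2).$$

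This proves (20) for large $\Omega$.

*3) Concentration:* Take $n$ independent copies as the columns of (6). Multiply all variables by $(K_0n)^{-1/2}$, where $K_0$ is twice the expectation of $\|\xi_0\|^2+\|s^\star\|^2$ for one copy. By Markov's inequality, the data have norm at most one with probability at least $1/2$.

Choose $\delta\in(0,1)$ with $(1+\delta)\varphi_2^2\le(1-\delta)\varphi^2$. We use the standard bound $\Pr(|\chi_n^2-n|>\delta n)\le2e^{-n\delta^2/8}$. For each $j$ and $t$, except with this probability,

$$(1-\delta)\frac{r^{2t}\beta_j}{K_0}\le\|e_{j,t}\|^2\le(1+\delta)\frac{r^{2t}\beta_j}{K_0}.\tag{21}$$

Fix one value of the side information. The prediction $\pi_{j,t}$ is then a function of $\hat s_{j,0},\dots,\hat s_{j,t-1}$. Given these values, $s_{j,t}$ is an isotropic Gaussian vector whose variance is bounded below by the scaled form of (20). Among balls of a given radius, the one centered at its mean has the largest probability [22]. Hence, except with probability at most $2e^{-n\delta^2/8}$,

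$$\|s_{j,t}-\pi_{j,t}\|^2\ge(1-\delta)\frac{r^{2t}\beta_j}{K_0\varphi_2^2}.\tag{22}$$

Take a union bound over $j$, over $t\le k$, and over all values of the side information. The total failure probability is at most $4q(k+1)2^\ell e^{-n\delta^2/8}$, which is below $1/2$ when $c_1$ is large. Some realization therefore has data of norm at most one and satisfies (21) and (22) throughout.

In this realization, $\|e_{j,t}\|\le\varphi\|s_{j,t}-\pi_{j,t}\|$ whatever side information is sent. Let $\mathcal C_{j,t}$ map $s_{j,t}-\pi_{j,t}$ to $\hat s_{j,t}-\pi_{j,t}$ and act as the identity elsewhere. These compressors satisfy (4) with $\kappa=0$ and generate the realization. Summing (21) over $j$ gives $\|e_t\|^2\ge(1-\delta)r^{2t}/K_0$. ∎

## Appendix D: Proof of Theorem 3

Condition (15) is equivalent to $\varphi(1+2\alpha/(1-\alpha))<1$. Choose $h>2\alpha/(1-\alpha)$ and $\delta,\eta>0$ such that

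$$g=(1+\delta)^2(1+h)\quad\text{satisfies}\quad\varphi(1+\eta)g<1.$$

Let $H_a,H_b$ and $D_a,D_b$ be given by Lemma 3.

*1) Global convergence:* Write $|||x|||=\|x\|_{1,k}$ and $\partial x_t=x_{t+1}-x_t$. In this step, $K$ depends only on $\alpha$, $\varphi$, the weights, and the slopes. The constant $K'$ may depend on everything except $k$. Define

$$\bar\lambda_t=u^T\lambda_t,\qquad\tilde\lambda_t=\lambda_t-\bar\lambda_t\mathbf 1,\qquad\tilde y_t=y_t-v\mathbf 1^Ty_t.$$

For $t\ge1$, we have $d_t(0)=\partial s_{t-1}-e_{t-1}$. Apply (8) with $\theta=0$ and $\sigma=1$. Together with (4), it gives, for each signal,

$$|||e|||\le\varphi(1+\eta)\big(|||\partial s|||+|||e|||\big)+K'.\tag{23}$$

By (3), $\partial\lambda$ is the sum of $-H_ae^\lambda$, a $1$-stable filter applied to $\epsilon y$, and a decaying transient. Likewise, $\partial y$ is the sum of $-H_be^y$, a $1$-stable filter applied to $\partial p$, and a decaying transient. Since each $p_i(\cdot)$ is $\gamma_i$-Lipschitz,

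$$\begin{aligned}|||D_a\partial\lambda|||&\le h\,|||D_ae^\lambda|||+K\epsilon|||y|||+K',\\ |||D_b\partial y|||&\le h\,|||D_be^y|||+K|||\partial\lambda|||+K'.\end{aligned}$$

Combine these bounds with (23), first for $\lambda$ and then for $y$, using $\varphi(1+\eta)(1+h)<1$. The sequences $\tilde\lambda$ and $\tilde y$ are outputs of $1$-stable filters with inputs $(e^\lambda,\epsilon y)$ and $(e^y,\partial p)$, respectively. Consequently,

$$|||e^\lambda|||+|||e^y|||+|||\tilde\lambda|||+|||\tilde y|||\le K\epsilon|||y|||+K'.\tag{24}$$

Let $M(\lambda)=\sum_i(p_i(\lambda)-p_i^d)$ and $M_t=M(\bar\lambda_t)$. Since $\mathbf 1^TL_b=0$, iteration (3) preserves $\mathbf 1^T(y_t+p_t-p^d)=0$. Hence

$$y_t=-vM_t+\zeta_t,\qquad\|\zeta_t\|\le K(\|\tilde\lambda_t\|+\|\tilde y_t\|).$$

For small $\epsilon$, (24) gives $|||\zeta|||\le K\epsilon|||M|||+K'$. Moreover,

$$\bar\lambda_{t+1}=\bar\lambda_t-\epsilon(u^Tv)M_t+\epsilon u^T\zeta_t.$$

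The function $U(\lambda)=\int_{\lambda^\star}^\lambda M$ is nonnegative, and its derivative is $\sum_i\gamma_i$-Lipschitz. Summing its descent inequality and dividing by $\epsilon$ gives

$$\begin{aligned}(u^Tv)|||M|||^2&\le U(\bar\lambda_0)/\epsilon+|||M|||\,|||\zeta|||+K\epsilon\big(|||M|||+|||\zeta|||\big)^2\\&\le K\epsilon|||M|||^2+K'|||M|||+K'.\end{aligned}$$

For small $\epsilon$, the sequence $M_t$ is therefore square summable. So are $\zeta$, $y$, and $\tilde\lambda$. By Assumption 2, $M$ is nondecreasing and vanishes only at $\lambda^\star$. Thus $\lambda_k\to\lambda^\star\mathbf 1$.

*2) The affine regime:* Let $\Gamma$ be diagonal, with entries $\gamma_i$ for $i\in\mathcal F$ and zero otherwise. Put $\gamma_{\mathcal F}=\mathbf 1^T\Gamma\mathbf 1>0$. By step 1 and Assumption 2, $p_k-p^\star=\Gamma(\lambda_k-\lambda^\star\mathbf 1)$ for all large $k$. The state

$$\xi_k=(\lambda_k-\lambda^\star\mathbf 1,\ y_k+p_k-p^\star)\in\mathbb R^N\times\mathbf 1^\perp$$

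then obeys (6) with $w_k=0$ and

$$A_\epsilon=\begin{bmatrix}I-\alpha L_a-\epsilon\Gamma&\epsilon I\\\alpha L_b\Gamma&I-\alpha L_b\end{bmatrix},\quad B=-\alpha\begin{bmatrix}L_a&0\\0&L_b\end{bmatrix},\quad C=\begin{bmatrix}I&0\\-\Gamma&I\end{bmatrix}.$$

On this space, $A_0$ has the simple eigenvalue $1$, with left eigenvector $(u,0)$ and right eigenvector $(\mathbf 1,\Gamma\mathbf 1-\gamma_{\mathcal F}v)$. Its other eigenvalues have modulus below some $r_0<1$. First-order perturbation of a simple eigenvalue gives

$$\rho_\epsilon=1-\epsilon\gamma_{\mathcal F}u^Tv+O(\epsilon^2).$$

Since $u^Tv\le1$, we have $r_0<r<\rho_\epsilon<1$ for small $\epsilon$, and the other eigenvalues remain below $r_0$ in modulus. This proves statement 1).

*3) A predictor bank satisfying (11):* For $b\in(0,1)$, let $F_\infty(z)=(1-b)/(z-b)$. Then $F_\infty(1)=1$, and on the unit circle

$$|1-F_\infty|\le\frac2{1+b},\qquad|(1-z^{-1})F_\infty|\le\frac{2(1-b)}{1+b}.$$

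Take $b$ close to one, truncate the series of $F_\infty$, and renormalize. This gives $F(z)=\sum_{l=1}^mF_lz^{-l}$ with

$$F(1)=1,\qquad\|1-F\|_{[1]}\le1+\delta,\qquad\|(1-z^{-1})F\|_{[1]}\le\delta.$$

The order $m$ depends only on $\delta$, and hence only on $\alpha$ and $\varphi$. Define

$$P_\epsilon(z)=(1-z^{-1})\big(1-F(z)/F(\rho_\epsilon)\big)I.$$

This bank vanishes at $\rho_\epsilon$. Hence $P_\epsilon C(zI-A_\epsilon)^{-1}$ has no pole in $|z|\ge r_0$, and it is jointly continuous in $(\epsilon,z)$ there, including at $\epsilon=0$. In particular, $P_\epsilon$ is $r$-admissible.

At $\epsilon=0$, the matrix $(z-1)(S_0-I)$ is $1$-stable and block lower triangular, with diagonal blocks $-H_a$ and $-H_b$. For $D=\mathrm{diag}(D_a,tD_b)$ and small $t>0$, its scaled norm is at most $h$. Now

$$P_0S_0-I=-\big(z^{-1}+(1-z^{-1})F\big)I+z^{-1}(1-F)(z-1)(S_0-I),$$

so

$$\|D(P_0S_0-I)D^{-1}\|_{[1]}\le(1+\delta)(1+h)<g.$$

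By continuity, (11) holds at $r=1-\bar c\epsilon$ for all small $\epsilon$, with $D$ and $g$ independent of $\epsilon$. There are finitely many possible sets $\mathcal F$, so one $\epsilon_0$ serves them all.

*4) Conclusion:* Theorem 1(a) applies with $\nu=2N-1$. Only the eigenvalue $\rho_\epsilon$ has modulus greater than $r$, so (12) gives (16). Finally, $\log(\rho_\epsilon/r)=O(\epsilon)$, and the constant in (13) does not depend on $\epsilon$. This proves statement 3). ∎
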